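\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bP}{\bm{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\reg}{\overline{\bm{Reg}}}
\newcommand{\gest}{\breve{\bm{g}}}

\begin{document}
\title{A Short Regret Analysis of Distributed Composite Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof, from first principles, of the regret bound of Yuan, Hong, Ho, and Xu for online distributed composite mirror descent with inexact updates over a time-varying network. The usual analysis expands the iterates in products of weight matrices and invokes a geometric mixing theorem. We replace both steps by one inequality, valid in every norm: doubly stochastic averaging lowers the sum of the pairwise distances between the nodes by at least the weighted sum of the distances from its inputs to its outputs. The regret bound then follows from two telescoping sums. We recover the theorem under its original assumptions and with smaller constants. The same two sums also give a regret bound under two-point bandit feedback.
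\end{abstract}

\section{Introduction}
Distributed online optimization concerns a network of nodes that face private, changing losses and try to do as well as the best common decision in hindsight. It combines online convex optimization \cite{zinkevich} with consensus-based optimization \cite{nop}; see the monograph \cite{yps}. In the composite version, the $m$ nodes also share a regularizer, and the benchmark problem is
\begin{equation}\label{problem}
\min_{\bx\in\calK}\ \sum_{t=1}^{T}\sum_{i=1}^{m} f_{i,t}(\bx),
\qquad f_{i,t}:=\ell_{i,t}+r .
\end{equation}
Here $\calK\subseteq\reals^d$ is closed and convex, and the losses $\ell_{i,t}:\reals^d\to\reals$ and the regularizer $r$ are convex but need not be smooth.

For a single node, problem (\ref{problem}) was treated by composite mirror descent in \cite{duchi}. The work \cite{sj} studied distributed online mirror descent without a regularizer. Yuan, Hong, Ho, and Xu \cite{yhhx} allowed a regularizer, inexact updates, and a time-varying network at the same time. Their main theorem is an explicit regret bound for an algorithm called $\mathsf{ODCMD}$.

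The difficulty in such a bound is the disagreement among the nodes. The standard method, used in \cite{noot08,yhhx} and presented in \cite[Sec.~2.3.3]{yps}, unrolls the recursions for each node and for the network average, and then applies a geometric estimate for products of weight matrices. The estimate used in \cite{yhhx} is \cite[Corollary~1]{noot08}, which in turn rests on the variance contraction theorem of \cite{noot09}.

Our goal is to prove the theorem without any of this. The regret depends only on the \emph{sum} of the disagreements over time, and this sum can be bounded directly. The contributions are as follows.

\begin{itemize}
\item First, we bound the cumulative disagreement using the sum of pairwise distances as a potential. The closest earlier argument we know is the load balancing analysis of Dinitz, Fineman, Gilbert, and Newport \cite{dfgn}; see also \cite[Lemmas~7 and~12]{gmps}. It uses the same potential for scalar loads averaged along matchings, and it bounds the largest gap by the length of a path. The idea of summing edge lengths over all rounds also appears in \cite{rsw,chazelle,ht}. What we add is the three-line inequality (\ref{drop}), which covers all doubly stochastic matrices and all norms, and its application to perturbed iterates.

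\item Second, we deduce \cite[Theorem~1]{yhhx} at full strength, without using any external result. The optimization part of the proof is the classical three-point argument \cite{ct,duchi}, telescoped across the network as in \cite{sj,yhhx}. Our proof also recovers a factor of $m$ that is unaccounted for in the original derivation (see Section~\ref{sec:discussion}).

\item Third, we derive the companion bandit bound of \cite{yhhx} from the same two lemmas. One constant in that bound needs a correction for general norms, which we supply.
\end{itemize}

Section II fixes the setting. Section III states and proves the main theorem, with its two lemmas proved in the Appendices. Section IV treats bandit feedback, and Section V concludes.

\emph{Notation and Terminology:} We fix an arbitrary norm $\|\cdot\|$ on $\reals^d$, with dual norm $\|\cdot\|_*$. The Euclidean norm is $\|\cdot\|_2$, and $\mathbb{B}_R$ is the closed Euclidean ball of radius $R$ about the origin. Entries of vectors and matrices are written $[\bx]_i$ and $[\bP]_{ij}$. Node indices $i,j,k$ range over $[m]=\{1,\ldots,m\}$, and sums over $t$ range over $[T]$.

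\section{Problem Setting}
\subsection{The Problem}
In round $t$, node $i$ plays $\bx_{i,t}\in\calK$, gets feedback on $\ell_{i,t}$, and communicates according to a nonnegative weight matrix $\bP(t)$. The links in use form the set $\calE_t=\{\{i,j\}:[\bP(t)]_{ij}>0\}$. With $\bx^\star$ a solution of (\ref{problem}), the \emph{average regularized regret} of node $j$ is
\[
\reg_j(T):=\frac1T\sum_{t,i}\big(f_{i,t}(\bx_{j,t})-f_{i,t}(\bx^\star)\big).
\]

\subsection{Feedback Models}
\begin{itemize}
\item \emph{Full-information feedback:} node $i$ obtains a subgradient $\nabla_{i,t}$ of $\ell_{i,t}$ at $\bx_{i,t}$.
\item \emph{Bandit feedback:} node $i$ obtains the values of $\ell_{i,t}$ at two points of $\calK$ close to $\bx_{i,t}$.
\end{itemize}

\subsection{Assumptions}
The Bregman divergence of a differentiable function $\omega$ is
\[
V_\omega(\bx,\by):=\omega(\bx)-\omega(\by)-\langle\nabla\omega(\by),\bx-\by\rangle .
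\]
We work under the hypotheses of \cite{yhhx} and keep their numbering.

\begin{assumption}\label{as:net}
(a) Every $\bP(t)$, $t\ge1$, is doubly stochastic. (b) Its diagonal entries and its other nonzero entries are at least $\zeta>0$. (c) For some integer $B\ge1$ and every integer $q\ge0$, the links in $\calE_{qB+1}\cup\cdots\cup\calE_{(q+1)B}$ connect all the nodes.
\end{assumption}

\begin{assumption}\label{as:set}
The diameter of $\calK$ in the norm $\|\cdot\|$ is at most $D_\calK$.
\end{assumption}

\begin{assumption}\label{as:lip}
On $\calK$, the regularizer is $G_r$-Lipschitz, and each loss is $G_\ell$-Lipschitz with subgradients satisfying $\|\nabla_{i,t}\|_*\le G_\ell$.
\end{assumption}

\begin{assumption}\label{as:omega}
For all $\bx,\by\in\calK$,
\begin{align*}
V_\omega(\bx,\by)&\ge\tfrac{\sigma_\omega}{2}\|\bx-\by\|^2,\\
\|\nabla\omega(\bx)-\nabla\omega(\by)\|_*&\le G_\omega\|\bx-\by\|,
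\end{align*}
where $\sigma_\omega>0$.
\end{assumption}

\begin{assumption}\label{as:breg}
For each $\bx\in\calK$, the function $V_\omega(\bx,\cdot)$ is convex on $\calK$.
\end{assumption}

\section{Full-Information Feedback Model}
We recall the algorithm of \cite{yhhx}, state its regret bound, and then give the new proof.

\subsection{Algorithm $\mathsf{ODCMD}$}
A point $\by\in\calK$ is a \emph{$\rho$-minimizer} of a function $F$ over $\calK$ if $F(\by)\le\min_\calK F+\rho$.

\begin{algorithm}[h]
\caption{$\mathsf{ODCMD}$ \cite{yhhx}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE step size $\eta>0$ and tolerances $\rho_1,\ldots,\rho_T\ge0$
\STATE Start every node at $\bx_{i,1}=\arg\min_\calK\omega$
\FOR{$t=1$ to $T$, at every node $i$,}
\STATE Form $h_{i,t}=\langle\nabla_{i,t},\cdot\rangle+r$
\STATE Find a $\rho_t$-minimizer $\by_{i,t}$ of $h_{i,t}+\frac1\eta V_\omega(\cdot,\bx_{i,t})$ over $\calK$
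\STATE Set $\bx_{i,t+1}=\sum_k[\bP(t)]_{ik}\,\by_{k,t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Convergence Results}
Throughout, we write
\[
G:=G_\ell+G_r,\qquad \Gamma:=\frac{2m^2B}{\zeta},\qquad
e_t:=\sqrt{\frac{2\eta\rho_t}{\sigma_\omega}} .
\]
Inequality (\ref{original}) below is \cite[Theorem~1]{yhhx}, and (\ref{main}) is the sharper form that our proof produces.

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, Algorithm~\ref{alg} satisfies, for every $T\ge1$ and $j\in[m]$,
\begin{align}
\reg_j(T)\le{}&\frac{\mathsf{A}_1}{\eta T}
+\Big(\frac12+\Gamma\Big)\frac{mG^2}{\sigma_\omega}\eta\nonumber\\
&+\Big(\Gamma G+\frac{G_\omega D_\calK}{\eta}\Big)\frac mT\sum_t e_t ,\label{main}
\end{align}
where $\mathsf{A}_1=\sum_iV_\omega(\bx^\star,\bx_{i,1})$. Consequently,
\begin{align}
\reg_j(T)\le{}&\frac{\mathsf{A}_0}{T}+\frac{\mathsf{A}_1}{\eta T}+\mathsf{A}_2\eta\nonumber\\
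&+\frac{\mathsf{A}_3}{T}\sum_t\sqrt{\eta\rho_t}
+\frac{\mathsf{A}_4}{T}\sum_t\sqrt{\frac{\rho_t}{\eta}},\label{original}
\end{align}
where $\vartheta=(1-\frac{\zeta}{4m^2})^{-2}$, $\kappa=(1-\frac{\zeta}{4m^2})^{1/B}$, and
\begin{align*}
\mathsf{A}_0&=\frac{2\vartheta}{1-\kappa}\,G\sum_i\|\bx_{i,1}\|,\\
\mathsf{A}_2&=\frac{m}{\sigma_\omega}\Big(\frac12G_\ell^2+G_rG+\frac{2\vartheta}{1-\kappa}G^2\Big),\\
\mathsf{A}_3&=m\sqrt{\frac{2}{\sigma_\omega}}\Big(G_\ell+\frac{2\vartheta}{1-\kappa}G\Big),\\
\mathsf{A}_4&=2m\sqrt{\frac{2}{\sigma_\omega}}\,G_\omega D_\calK .
\end{align*}
\end{theorem}

\begin{corollary}
If $\eta=1/\sqrt T$ and $\rho_t=\mathcal{O}(t^{-3/2})$, then $\reg_j(T)\le\mathcal{O}(1/\sqrt T)$.
\end{corollary}
\begin{IEEEproof}
Use (\ref{main}) together with $\sum_te_t=\mathcal{O}(T^{-1/4}\sum_tt^{-3/4})=\mathcal{O}(1)$.
\end{IEEEproof}

\subsection{Discussions}\label{sec:discussion}
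\emph{What the proof omits:} We never form the network average, a product of weight matrices, or a convolution of past errors, and we neither use nor prove a rate of consensus. The mixing parameters $\vartheta$ and $\kappa$ enter only when (\ref{main}) is weakened to (\ref{original}). We also treat the linearized loss and the regularizer as one function $h_{i,t}$, so a single inequality controls the solver error, the step length, and the loss in each round.

\emph{The dependence on $m$:} Appendix~B of the arXiv version of \cite{yhhx} applies the estimate
\[
\big|[\bP(t)\cdots\bP(\tau)]_{ij}-1/m\big|\le\vartheta\kappa^{t-\tau}
\]
to bound the distance from one node to the network average. The resulting bound is then asserted for the sum of these distances over all $m$ nodes. As written, that argument therefore justifies (\ref{original}) only with $m\vartheta$ in place of $\vartheta$. Theorem~\ref{thm:main} shows that the stated constants are nevertheless correct.

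\subsection{Proof of Theorem \ref{thm:main}}
The proof uses two independent lemmas. The first concerns one step at one node.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:set} and \ref{as:omega} hold, and let $h$ be convex and $H$-Lipschitz on $\calK$. Given $\bx\in\calK$, let $\by$ be a $\rho$-minimizer of $h+\frac1\eta V_\omega(\cdot,\bx)$ over $\calK$, and put $e=\sqrt{2\eta\rho/\sigma_\omega}$. Then
\begin{itemize}
\item[(a)] $\|\by-\bx\|\le\eta H/\sigma_\omega+e$;
\item[(b)] for every $\bw\in\calK$,
\end{itemize}
\[
h(\bx)-h(\bw)\le\frac{V_\omega(\bw,\bx)-V_\omega(\bw,\by)+G_\omega D_\calK e}{\eta}
+\frac{\eta H^2}{2\sigma_\omega}.
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:step}.
\end{IEEEproof}

The second concerns the network alone.

\begin{lemma}\label{lem:net}
Let Assumption \ref{as:net} hold. Suppose that $\bx_{1,1}=\cdots=\bx_{m,1}$ and that, for $i\in[m]$ and $t\in[T]$,
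\[
\|\by_{i,t}-\bx_{i,t}\|\le\varepsilon_t,\qquad
\bx_{i,t+1}=\sum_k[\bP(t)]_{ik}\,\by_{k,t}.
\]
Then
\[
\sum_t\max_{i,j}\|\bx_{i,t}-\bx_{j,t}\|\le\Gamma\sum_t\varepsilon_t .
\]
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:net}.
\end{IEEEproof}

Here and in Appendix~\ref{app:net} we use Jensen's inequality in the following form. Since $\bP(t)$ is doubly stochastic, every convex function $\varphi$ satisfies
\begin{equation}\label{jensen}
\sum_i\varphi(\bx_{i,t+1})\le\sum_{i,k}[\bP(t)]_{ik}\,\varphi(\by_{k,t})=\sum_k\varphi(\by_{k,t}).
\end{equation}

All iterates lie in $\calK$, and each $h_{i,t}$ is $H$-Lipschitz there with $H=G$. Sum Lemma~\ref{lem:step}(b) over $i$ and $t$. By (\ref{jensen}) with $\varphi=V_\omega(\bw,\cdot)\ge0$, the divergences telescope, and
\begin{align}
\sum_{t,i}\big(h_{i,t}(\bx_{i,t})&-h_{i,t}(\bw)\big)
\le\frac1\eta\sum_iV_\omega(\bw,\bx_{i,1})\nonumber\\
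&+m\sum_t\Big(\frac{\eta H^2}{2\sigma_\omega}+\frac{G_\omega D_\calK e_t}{\eta}\Big).\label{sum1}
\end{align}
Lemma~\ref{lem:step}(a) and Lemma~\ref{lem:net} give
\begin{equation}\label{sum2}
\sum_{t,i}\|\bx_{i,t}-\bx_{j,t}\|\le m\Gamma\sum_t\Big(\frac{\eta H}{\sigma_\omega}+e_t\Big).
\end{equation}
Since $f_{i,t}$ is $G$-Lipschitz and $\nabla_{i,t}$ is a subgradient,
\begin{align*}
f_{i,t}(\bx_{j,t})-f_{i,t}(\bx^\star)\le{}& h_{i,t}(\bx_{i,t})-h_{i,t}(\bx^\star)\\
&+G\|\bx_{i,t}-\bx_{j,t}\|.
\end{align*}
Hence (\ref{sum1}) at $\bw=\bx^\star$, plus $G$ times (\ref{sum2}), bounds $T\,\reg_j(T)$. This is (\ref{main}).

It remains to compare constants. We have
\[
\frac{\zeta}{4m^2}=1-\kappa^B\ge B\kappa^{B}(1-\kappa)\ge\frac{B(1-\kappa)}{\vartheta},
\]
so $4\Gamma\le2\vartheta/(1-\kappa)$. Also $\frac12G^2\le\frac12G_\ell^2+G_rG$. After substituting the value of $e_t$, we see that (\ref{main}) implies (\ref{original}) term by term. \hfill$\blacksquare$

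\section{Bandit Feedback Model}
Inequalities (\ref{sum1}) and (\ref{sum2}) hold for any convex $H$-Lipschitz functions $h_{i,t}$, however they are chosen. They therefore apply to every sample path of the bandit algorithm of \cite{yhhx}.

\subsection{Algorithm $\mathsf{BanODCMD}$}
In this section the losses and the weight matrices are fixed in advance, as is implicit in \cite{yhhx}. Assumption~\ref{as:set} is replaced by the following one.

\begin{assumption}\label{as:ball}
$\mathbb{B}_{\underline R}\subseteq\calK\subseteq\mathbb{B}_{\overline R}$ for some $0<\underline R\le\overline R$.
\end{assumption}

Choose $0<\xi\le1$ and $0<\delta\le\xi\underline R$. Algorithm $\mathsf{BanODCMD}$ is Algorithm~\ref{alg} run on $(1-\xi)\calK$, with $\nabla_{i,t}$ replaced by
\[
\gest_{i,t}=\frac{d}{2\delta}\big(\ell_{i,t}(\bx_{i,t}+\delta\bu_{i,t})-\ell_{i,t}(\bx_{i,t}-\delta\bu_{i,t})\big)\bu_{i,t}.
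\]
The vectors $\bu_{i,t}$ are independent and uniform on the Euclidean unit sphere. This is the two-point estimator of \cite{adx}. It is based on the following identity, which is the only result we quote.

\begin{lemma}[\cite{fkm}]\label{lem:fkm}
Let $\ell:\reals^d\to\reals$ be convex, and let $\bm{v}$ and $\bu$ be uniform on $\mathbb{B}_1$ and on its boundary, respectively. Then $\breve\ell(\bx):=\expect[\ell(\bx+\delta\bm{v})]$ has gradient $\frac d\delta\expect[\ell(\bx+\delta\bu)\bu]$.
\end{lemma}

\subsection{Main Convergence Results}
Let $\overline p$ and $\overline p_*$ be such that $\|\cdot\|\le\overline p\,\|\cdot\|_2$ and $\|\cdot\|_*\le\overline p_*\|\cdot\|_2$.

\begin{theorem}\label{thm:bandit}
Put $H=\overline p\,\overline p_*dG_\ell+G_r$. Under Assumptions 1 and 3--6, $\mathsf{BanODCMD}$ satisfies, for every $T\ge1$ and $j\in[m]$,
\begin{align*}
\expect\big[\reg_j(T)\big]\le{}&\frac1{\eta T}\sum_iV_\omega\big((1-\xi)\bx^\star,\bx_{i,1}\big)\\
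&+\Big(\frac H2+\Gamma G\Big)\frac{mH}{\sigma_\omega}\eta\\
&+\Big(\Gamma G+\frac{2\overline pG_\omega\overline R}{\eta}\Big)\frac mT\sum_te_t\\
&+m\overline pG_\ell\delta+m\overline pG\overline R\xi .
\end{align*}
\end{theorem}

\begin{remark}
By the comparison used for Theorem~\ref{thm:main}, each coefficient here is at most its counterpart in \cite[Theorem~2]{yhhx}, with one possible exception. The coefficient of $\delta$ is $m\overline pG_\ell$ here and $2mG_\ell$ there. That theorem thus follows whenever $\overline p\le2$. For every norm it follows once its coefficient $m\overline pG\overline R$ of $\xi$ is doubled, because $\delta\le\overline R\xi$. The rates in \cite{yhhx} are therefore unaffected.
\end{remark}

\begin{remark}
Some correction is necessary for large $\overline p$. Take $m=1$, $d=2$, $\calK=\mathbb{B}_1$, $r=0$, $\rho_t=0$, $\omega=\frac12\|\cdot\|_2^2$, $\delta=\xi=\frac12$, and $\eta=1/\sqrt T$. Let every loss be $\ell(\bx)=\max\{1-[\bx]_1,[\bx]_2\}$, so that $\min_\calK\ell=0$. By (\ref{sum1}), Lemma~\ref{lem:fkm}, and convexity, every limit point of $\frac1T\sum_t\expect[\bx_{1,t}]$ minimizes $\breve\ell$ over $\mathbb{B}_{1/2}$. The point $(\frac12,0)$ is not a minimizer, since $[\nabla\breve\ell]_2>0$ there. At every other point of $\mathbb{B}_{1/2}$ we have $\ell>\frac12$. Hence $\liminf_T\expect[\reg_1(T)]>\frac12$. Now take $\|\cdot\|=c\|\cdot\|_2$, so that $\overline p=c$ and $G_\ell=1/c$. The iterates do not depend on $c$, while the bound of \cite[Theorem~2]{yhhx} tends to $\frac12+\frac1c$. That bound therefore fails for large $c$.
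\end{remark}

\subsection{Proof of Theorem \ref{thm:bandit}}
We have $(1-\xi)\calK+\mathbb{B}_\delta\subseteq(1-\xi)\calK+\xi\calK=\calK$. So the queries are feasible, and
\[
\|\gest_{i,t}\|_*\le dG_\ell\|\bu_{i,t}\|\,\|\bu_{i,t}\|_*\le\overline p\,\overline p_*dG_\ell .
\]
Thus $h_{i,t}=\langle\gest_{i,t},\cdot\rangle+r$ is $H$-Lipschitz, and (\ref{sum1}) and (\ref{sum2}) hold with $D_\calK=2\overline p\overline R$ and $\bw=(1-\xi)\bx^\star$.

By Lemma~\ref{lem:fkm} and the symmetry of $\bu_{i,t}$, the mean of $\gest_{i,t}$ given the earlier rounds is $\nabla\breve\ell_{i,t}(\bx_{i,t})$. As $\breve\ell_{i,t}$ is convex,
\begin{multline*}
\expect\big[(\breve\ell_{i,t}+r)(\bx_{i,t})\big]-(\breve\ell_{i,t}+r)(\bw)\\
\le\expect\big[h_{i,t}(\bx_{i,t})-h_{i,t}(\bw)\big].
\end{multline*}
On $(1-\xi)\calK$, Jensen's inequality and the Lipschitz condition give $\ell_{i,t}\le\breve\ell_{i,t}\le\ell_{i,t}+\overline pG_\ell\delta$. Since $\|\bw-\bx^\star\|\le\overline p\overline R\xi$, we obtain
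\begin{align*}
&\expect[f_{i,t}(\bx_{j,t})]-f_{i,t}(\bx^\star)
\le\expect\big[h_{i,t}(\bx_{i,t})-h_{i,t}(\bw)\big]\\
&\qquad\qquad+G\,\expect\|\bx_{i,t}-\bx_{j,t}\|+\overline pG_\ell\delta+\overline pG\overline R\xi .
\end{align*}
Sum over $i$ and $t$, apply (\ref{sum1}) and (\ref{sum2}), and divide by $T$. \hfill$\blacksquare$

\section{Conclusion}
We have proved the regret bound for $\mathsf{ODCMD}$ by telescoping two potentials. The Bregman divergence to the comparator pays for the local losses, and the sum of pairwise distances pays for the disagreement. Lemma~\ref{lem:net} uses only the lengths of the local steps, so it applies to any method that starts from a common point and alternates bounded steps with doubly stochastic averaging under Assumption~\ref{as:net}. Like the theorem of \cite{yhhx}, it is a worst-case bound over that class of networks, and spectral estimates can be better on a particular well-connected graph.

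\appendices
\section{Proof of Lemma \ref{lem:step}}\label{app:step}
Let $\bz$ be the exact minimizer of $F:=h+\frac1\eta V_\omega(\cdot,\bx)$ over $\calK$. The function $F-\frac1\eta V_\omega(\cdot,\bz)$ is convex, being $h$ plus an affine function. It has the same directional derivatives at $\bz$ as $F$, so it too is minimized over $\calK$ at $\bz$. This proves the three-point inequality of \cite{ct}:
\begin{equation}\label{three}
F(\bw)-F(\bz)\ge\frac1\eta V_\omega(\bw,\bz)\ge\frac{\sigma_\omega}{2\eta}\|\bw-\bz\|^2,
\quad\bw\in\calK .
\end{equation}

(a) Taking $\bw=\by$ gives $\|\by-\bz\|\le e$. Taking $\bw=\bx$, and writing $s=\|\bx-\bz\|$, gives the first inequality in
\begin{equation}\label{chain}
\frac{\sigma_\omega s^2}{2\eta}\le F(\bx)-F(\bz)\le Hs-\frac{\sigma_\omega s^2}{2\eta}\le\frac{\eta H^2}{2\sigma_\omega}.
\end{equation}
The second holds because $F(\bx)-F(\bz)=h(\bx)-h(\bz)-\frac1\eta V_\omega(\bz,\bx)$, and the third follows by maximizing over $s$. The first two give $s\le\eta H/\sigma_\omega$, and (a) follows from the triangle inequality.

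(b) By (\ref{three}) and (\ref{chain}),
\begin{align*}
h(\bx)-h(\bw)&=F(\bx)-F(\bw)+\tfrac1\eta V_\omega(\bw,\bx)\\
&\le\frac{\eta H^2}{2\sigma_\omega}+\frac{V_\omega(\bw,\bx)-V_\omega(\bw,\bz)}{\eta}.
\end{align*}
To replace $\bz$ by $\by$, expand the definition of $V_\omega$:
\begin{align*}
&V_\omega(\bw,\by)-V_\omega(\bw,\bz)\\
&\quad=\langle\nabla\omega(\bz)-\nabla\omega(\by),\bw-\by\rangle-V_\omega(\by,\bz)
\le G_\omega D_\calK e .
\end{align*}
This proves (b). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:net}}\label{app:net}
We may assume that $B$ divides $T$, by appending rounds with $\by_{i,t}=\bx_{i,t}$ and $\varepsilon_t=0$. Define
\[
\Phi_t:=\sum_{i,j}\|\bx_{i,t}-\bx_{j,t}\|,\qquad
\Psi_t:=\sum_{i,j}\|\by_{i,t}-\by_{j,t}\| .
\]
Then $\Phi_1=0$ and $\Psi_t\le\Phi_t+2m(m-1)\varepsilon_t$.

The key step is to discard the zero terms $j=i$ from $\Phi_{t+1}$ \emph{before} expanding $\bx_{j,t+1}$ as an average:
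\begin{align}
\Phi_{t+1}&\le\sum_i\sum_{j\ne i}\sum_k[\bP(t)]_{jk}\,\|\bx_{i,t+1}-\by_{k,t}\|\nonumber\\
&=\sum_{i,k}\big(1-[\bP(t)]_{ik}\big)\|\bx_{i,t+1}-\by_{k,t}\|\nonumber\\
&\le\Psi_t-\sum_{i,k}[\bP(t)]_{ik}\,\|\bx_{i,t+1}-\by_{k,t}\| .\label{drop}
\end{align}
The equality holds because the columns of $\bP(t)$ sum to one. The last line is (\ref{jensen}) with $\varphi=\sum_k\|\cdot-\by_{k,t}\|$.

In round $t$, draw a segment from each $\bx_{i,t}$ to $\by_{i,t}$, and a segment from $\by_{k,t}$ to $\bx_{i,t+1}$ whenever $[\bP(t)]_{ik}>0$. Let $L_t$ be the sum of their lengths. Nonzero weights are at least $\zeta$, and $\zeta\le1$, so (\ref{drop}) gives
\[
\zeta L_t\le m\varepsilon_t+\Psi_t-\Phi_{t+1}\le\Phi_t-\Phi_{t+1}+2m^2\varepsilon_t .
\]
Summing over $t$ yields $\sum_tL_t\le(2m^2/\zeta)\sum_t\varepsilon_t$.

Now consider the segments drawn in one block of rounds $qB+1,\ldots,(q+1)B$. Since the diagonal weights are positive, they include the whole trajectory $\bx_{i,qB+1},\by_{i,qB+1},\bx_{i,qB+2},\ldots$ of each node $i$ during the block. Each link $\{i,k\}$ used in the block supplies a segment joining the trajectories of $i$ and $k$. By Assumption~\ref{as:net}(c), the segments therefore form a connected graph.

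In each of the $B$ rounds of the block, any two decisions $\bx_{i,t}$ and $\bx_{j,t}$ are joined by a simple path in this graph. Their distance is thus at most the total length drawn in the block. Adding over all rounds gives
\[
\sum_t\max_{i,j}\|\bx_{i,t}-\bx_{j,t}\|\le B\sum_tL_t\le\Gamma\sum_t\varepsilon_t ,
\]
as claimed. \hfill$\blacksquare$

\begin{thebibliography}{16}
\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{nop}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, 2010.

\bibitem{yps}
D.~Yuan, A.~Proutiere, and G.~Shi, ``Multi-agent online optimization,'' \emph{Found. Trends Optim.}, doi:10.1561/2400000037; arXiv:2612.43892.

\bibitem{duchi}
J.~C. Duchi, S.~Shalev-Shwartz, Y.~Singer, and A.~Tewari, ``Composite objective mirror descent,'' in \emph{Proc. COLT}, 2010.

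\bibitem{sj}
S.~Shahrampour and A.~Jadbabaie, ``Distributed online optimization in dynamic environments using mirror descent,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~3, 2018; arXiv:1609.02845.

\bibitem{yhhx}
D.~Yuan, Y.~Hong, D.~W.~C. Ho, and S.~Xu, ``Distributed mirror descent for online composite optimization,'' arXiv:2004.00837, 2020.

\bibitem{noot08}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``Distributed subgradient methods and quantization effects,'' in \emph{Proc. IEEE CDC}, 2008; arXiv:0803.1202.

\bibitem{noot09}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, 2009; arXiv:0711.4179.

\bibitem{dfgn}
M.~Dinitz, J.~T. Fineman, S.~Gilbert, and C.~Newport, ``Load balancing with bounded convergence in dynamic networks,'' in \emph{Proc. IEEE INFOCOM}, 2017.

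\bibitem{gmps}
S.~Gilbert, U.~Meir, A.~Paz, and G.~Schwartzman, ``On the complexity of load balancing in dynamic networks,'' in \emph{Proc. ACM SPAA}, 2021; arXiv:2105.13194.

\bibitem{rsw}
Y.~Rabani, A.~Sinclair, and R.~Wanka, ``Local divergence of Markov chains and the analysis of iterative load-balancing schemes,'' in \emph{Proc. IEEE FOCS}, 1998.

\bibitem{chazelle}
B.~Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, no.~4, pp.~1680--1706, 2011.

\bibitem{ht}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013; arXiv:1102.2361.

\bibitem{ct}
G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, no.~3, 1993.

\bibitem{adx}
A.~Agarwal, O.~Dekel, and L.~Xiao, ``Optimal algorithms for online convex optimization with multi-point bandit feedback,'' in \emph{Proc. COLT}, 2010.

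\bibitem{fkm}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. ACM-SIAM SODA}, 2005.
\end{thebibliography}

\end{document}
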